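# Controller Deviation in Nonlinearly Perturbed LQR: From Energy Bounds to Exact $L^p$ Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a plant differs from its model by at most $c_1|x|+c_2|u|$, with $c_1,c_2$ small, the actual and nominal optimal controllers are known to be close in $L^2$ along the actual optimal trajectory. This paper determines the $L^p$ norms, $p\ge2$, in which that deviation is bounded uniformly over the errors. The nominal problem is an unconstrained, stabilizable linear-quadratic regulator (LQR) with $n$ states and $m<n$ inputs, and the errors are continuous, nonlinear and time-invariant. If $c_1>0$ and the error may leave the range of the input matrix, no uniform bound holds for any $p>2$. If the error stays in that range and $0<c_2<1$ in normalized coordinates, a uniform bound holds exactly when
$$\prod_{k=0}^{\nu-1}\frac{kp+1}{(k+1)p-1}>\frac{2\sqrt{c_2}}{1+c_2},\qquad \nu=\min\{\mu,n-m\},$$
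where $\mu$ is the controllability index. The main tool is a Gehring-type theorem with the optimal exponent for approximation by polynomials of arbitrary degree.

**Keywords.** Optimality deviation, model uncertainty, matching condition, higher integrability, controllability index.

**MSC codes.** 49N60, 49N10, 93D09, 26D15

## 1. Introduction

An optimal controller computed from an inexact model differs from the one that the plant calls for. Lin, Duan, Li, Bai and Sun [1, §4.2] measured this difference for errors bounded by $c_1|x|+c_2|u|$. They showed that its energy along the actual optimal trajectory is $O(c_1+c_2)$. An energy bound, however, allows the actual optimal input to consist partly of short, large bursts that the model does not predict. We therefore ask **in which norms stronger than $L^2$ the error bound alone controls the deviation of the optimal controller**.

For linear errors, Riccati sensitivity theory gives pointwise bounds [2]. Lipschitz stability theory does the same for nonlinear problems when derivatives of the perturbation are controlled [3]. Without derivative bounds, the relevant theory is that of quasi-minima [4] and Gehring's lemma [5]. On an interval, the optimal exponent in that lemma is known [6, 7, 8], and it settles the integrability of first-order quasiminimizers [9].

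The closest control-theoretic work is by Cardaliaguet [10] and Cannarsa and Cardaliaguet [11]. They applied reverse Hölder inequalities to optimal trajectories of fully actuated problems and obtained Hölder estimates for value functions. Griffin-Pickering and Mészáros [12] recently proved Hölder estimates under the Kalman rank condition.

The sharp integrability results above compare a function with constants. In an underactuated system, a competing input must reproduce several moments of the given one, so polynomials replace constants. To our knowledge, the optimal integrability exponent in that situation has not been determined. For an LQR nominal problem, we obtain the following.

- **Concentration under unmatched errors:** Arbitrarily small smooth drift errors in any unactuated direction can place a fixed amount of deviation energy in an arbitrarily short time, even with a smooth value function (Theorem 3.1).
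- **A higher-order Gehring theorem:** We find the optimal integrability exponent for functions that are approximated on every subinterval, with a given relative $L^2$ error, by polynomials of a given degree (Theorem 4.2).
- **The exact threshold under matched errors:** For $m<n$ and $0<c_2<1$, the uniform $L^p$ bound holds below an explicit exponent $p^*$ and fails from $p^*$ onward (Theorems 5.2 and 5.3). With $c=c_1+c_2$, the bound is $Cp\sqrt c$ for $2\le p\le1/(C\sqrt c)$ (Theorem 5.4).

*Outline.* Section 2 states the problem, and Section 3 treats unmatched errors. Section 4 proves the Gehring-type theorem, which Section 5 applies to matched errors. Section 6 gives examples, and Section 7 concludes.

*Notations.* We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and $\mathrm{Col}(B)$ for the column space of $B$. The space $\mathcal P_k$ consists of the $\mathbb R^m$-valued polynomials of degree less than $k$, with $\mathcal P_0=\{0\}$. Constants $C$ may change between lines. They never depend on the particular error or optimal process.

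## 2. Problem formulation

The nominal model is $\dot x=Ax+Bu$ with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The actual plant and the cost are
$$\dot x=Ax+Bu+r(x,u),\qquad J=\int_0^\infty l(x,u)\,dt,\qquad l(x,u)=\tfrac12x^\top Qx+\tfrac12|u|^2. \tag{2.1}$$

**Assumption 2.1.** The pair $(A,B)$ is stabilizable, $Q\succ0$, and $B^\top B=I$.

**Assumption 2.2.** The error $r$ is continuous and $|r(x,u)|\le c_1|x|+c_2|u|$.

Both assumptions hold throughout. Let $\mathcal R$ be the set of such errors. Let $\mathcal R_B$ be the subset with values in $\mathrm{Col}(B)$, that is, the errors satisfying the classical matching condition [13].

*Remark 2.3 (Normalization).* If $B$ has full column rank, linear changes of input and state turn any positive definite input weight into $I$ and give $B^\top B=I$. In these coordinates, $c_2$ is a relative error in the actuator gain.

A *process* is a solution $(x,u)$ of (2.1) with $u\in L^2_{\rm loc}$. It is *optimal* if its cost is finite and minimal for its initial state. Write $V_0^*(x)=\frac12x^\top P_0x$ and $K_0=-B^\top P_0$ for the nominal value function and gain. Along $\dot x=Ax+Bv$, the Riccati equation gives
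$$l(x,v)+\tfrac{d}{dt}V_0^*(x)=\tfrac12|v-K_0x|^2. \tag{2.2}$$
The *controller deviation* of an optimal process is $\Delta u=u-K_0x$. For a class $\mathcal S$ of errors, define
$$\mathcal D_p(\mathcal S)=\sup\frac{\|\Delta u\|_{L^p(0,\infty)}}{|x(0)|},$$
where the supremum runs over $r\in\mathcal S$ and all optimal processes with $x(0)\ne0$.

The estimate of [1] corresponds to $\mathcal D_2(\mathcal R)\le C\sqrt c$ for small $c=c_1+c_2$. In the present setting it follows from
$$J=V_0^*(x(0))+\int_0^\infty\left(\tfrac12|u-K_0x|^2+x^\top P_0r\right)dt,$$
the bound $|x^\top P_0r|\le Cc\,l$, and comparison with the feedback $u=K_0x$.

Finally, let $\mathcal K_j=\mathrm{Col}[B,AB,\dots,A^{j-1}B]$. The controllability index $\mu$ is the least $j\ge1$ with $\mathcal K_j=\mathcal K_{j+1}$.

## 3. Deviation under unmatched errors

We first show that, for an underactuated model and the full class $\mathcal R$, the exponent $2$ cannot be raised. The construction prescribes a value function with a steep step and then solves the Hamilton–Jacobi–Bellman (HJB) equation for the error.

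**Theorem 3.1.** *Let $c_1>0$ and let $\zeta\notin\mathrm{Col}(B)$ be a unit vector. There are a unit vector $\bar x$, a number $\varepsilon>0$ and, for all large $k$, smooth functions $d_k$ with $|d_k(x)|\le c_1|x|$, with the following properties. The plant with $r=d_k(x)\zeta$ has a smooth value function and a unique optimal process from each state, and the process from $\bar x$ satisfies*
$$\int_0^{1/k^2}|\Delta u|^2dt\ge\varepsilon .$$
*In particular, if $m<n$ and $c_1>0$, then $\mathcal D_p(\mathcal R)=\infty$ for every $p>2$.*

*Proof.* Choose $h,f\in\mathbb R^n$ with
$$h^\top B=0,\qquad h^\top\zeta=1,\qquad f^\top\zeta=0,\qquad |B^\top f|=1.$$
Since $n\ge2$, the kernel of $h^\top A$ contains a unit vector. Perturb it and change its sign if necessary. This gives a unit vector $\bar x$ and a ball $\mathcal B$ about $\bar x$, of radius at most $1/2$, on which
$$|h^\top Ax|\le c_1/4,\qquad \zeta^\top P_0x\ge2\alpha>0 .$$
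Take a smooth cutoff $0\le\chi\le1$, supported inside $\mathcal B$ and equal to $1$ near $\bar x$. For $0<\eta\le1$, put
$$\psi=(k^2h+kf)^\top(x-\bar x),\qquad W=V_0^*+\eta\chi\tanh\psi,\qquad \lambda=\eta k^2\chi\,\mathrm{sech}^2\psi .$$
Then $0\le\lambda\le\eta k^2$ and $\nabla(W-V_0^*)=\lambda(h+f/k)+O(\eta)$. The residual of $W$ in the nominal HJB equation is
$$\begin{aligned}H&=\nabla W^\top Ax+\tfrac12x^\top Qx-\tfrac12|B^\top\nabla W|^2\\&=\nabla(W-V_0^*)^\top(A+BK_0)x-\tfrac12|B^\top\nabla(W-V_0^*)|^2 .\end{aligned}$$
Using $h^\top B=0$ and $\lambda^2/k^2\le\eta\lambda$, we find on $\mathcal B$ that
$$|H|\le\lambda\left(c_1/4+C/k+\eta\right)+C\eta,\qquad \zeta^\top\nabla W\ge2\alpha+\lambda-C\eta .$$
Fix $\eta$ small, so that also $W\ge0$. Define $d_k=-H/(\zeta^\top\nabla W)$ on $\mathcal B$ and $d_k=0$ elsewhere. This function is smooth, and for large $k$ we have $|d_k|\le c_1/2\le c_1|x|$ on $\mathcal B$.

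Along every process of the resulting plant, $l+\dot W=\frac12|u+B^\top\nabla W|^2$. Finite cost forces $x(t)\to0$, and the feedback $u=-B^\top\nabla W$ has finite cost because $W\ge0$. Hence $W$ is the value function, and this feedback generates the unique optimal process.

On $\mathcal B$ the closed loop satisfies $|\dot x|\le Ck$. The trajectory from $\bar x$ therefore stays in the interior of $\{\chi=1\}$ for $t\le k^{-2}$. During that time,
$$|\dot\psi|\le k^2|h^\top Ax+d_k|+k|f||\dot x|\le C_1k^2,$$
so $|\psi|\le C_1$ and $|\Delta u|=\lambda/k\ge\eta k\,\mathrm{sech}^2C_1$. This proves the energy bound. Hölder's inequality then gives $\|\Delta u\|_{L^p}\ge\sqrt\varepsilon\,k^{1-2/p}$. ∎

These plants have classical value functions, as assumed in [1], and they meet the robust stability criterion of [1] when $c_1$ is small. Neither condition prevents concentration.

## 4. Integrability from polynomial approximation

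This section is independent of the control problem. Fix an integer $\nu\ge1$ and $2<p<\infty$, and set
$$\beta=1-\frac2p,\qquad \rho_k=\frac{2k+1-\beta}{2k+1+\beta}=\frac{kp+1}{(k+1)p-1},\qquad \Lambda=\Lambda_\nu(p)=\prod_{k=0}^{\nu-1}\rho_k .$$
The function $\Lambda_\nu$ decreases strictly from $1$ to $0$ on $(2,\infty)$. Define
$$\omega_{-1}=\Lambda^2,\qquad \omega_k=\rho_k\prod_{k<i<\nu}\rho_i^2\quad(0\le k<\nu),\qquad \omega_\nu=1 .$$
This sequence is strictly increasing. Hence the numbers $\alpha_k=\omega_k-\omega_{k-1}$, $0\le k\le\nu$, are positive, and their sum is less than $1$.

The following lemma provides a monotone quantity.

**Lemma 4.1.** *Let $w$ be an $\mathbb R^m$-valued $L^2$ function, let $\Gamma\ge0$, and let $0\le i_0<\dots<i_{\nu-1}$ be integers. Let $E_k(\tau)$ be the squared $L^2(0,\tau)$ distance from $w$ to the span of $t^{i_0},\dots,t^{i_{k-1}}$ with vector coefficients, so that $E_0(\tau)=\int_0^\tau|w|^2$. Put*
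$$\Psi(\tau)=\sum_{k=0}^\nu\alpha_kE_k(\tau)+\frac{\beta}{1-\beta}\Gamma\tau .$$
*Then $\tau^{-\beta}\Psi(\tau)$ is nondecreasing on every interval of values of $\tau$ on which $E_\nu\le\Lambda^2E_0+\Gamma\tau$.*

*Proof.* Let $\pi_k$ be the best approximation defining $E_k(\tau)$. The Gram matrix formula for $E_k$ shows that it is locally absolutely continuous for $\tau>0$. Differentiating that formula gives
$$E_k'(\tau)=|w(\tau)-\pi_k(\tau)|^2\quad\text{a.e.}$$

We have $\pi_{k+1}-\pi_k=y\varphi$, where $|y|^2=E_k-E_{k+1}$ and $\varphi$ is the normalized Gram–Schmidt function associated with $t^{i_k}$. The function $t\varphi'-i_k\varphi$ is a combination of the earlier powers, so it is orthogonal to $\varphi$. Therefore
$$\tau\varphi(\tau)^2=\int_0^\tau(t\varphi^2)'\,dt=1+2i_k\ge2k+1 .$$
By the triangle and Cauchy–Schwarz inequalities,
$$(2k+1)(E_k-E_{k+1})\le\tau\Big(\sqrt{E_k'}+\sqrt{E_{k+1}'}\Big)^2\le\tau(1+\rho_k)\big(E_k'+E_{k+1}'/\rho_k\big).$$
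Since $\beta(1+\rho_k)=(2k+1)(1-\rho_k)$, this becomes
$$\beta(E_k-E_{k+1})\le\tau(1-\rho_k)\big(E_k'+E_{k+1}'/\rho_k\big).$$
Multiply by $\omega_k$ and sum over $0\le k<\nu$. Use $\omega_0\rho_0=\Lambda^2$, $\omega_{\nu-1}=\rho_{\nu-1}$, and $\omega_{k-1}/\rho_{k-1}=\omega_k\rho_k$ for $0<k<\nu$. With $\Phi=\sum_k\alpha_kE_k$, the result is
$$\beta\,(\Phi+\Lambda^2E_0-E_\nu)\le\tau\Phi' .$$
The hypothesis now gives $\tau\Phi'\ge\beta\Phi-\beta\Gamma\tau$, which is equivalent to $\tau\Psi'\ge\beta\Psi$. ∎

Lemma 4.1 controls the energy on one short interval. Integrability requires control on arbitrary small sets, and this is where the positivity of every $\alpha_k$ is used. From now on, for an interval $I$, write
$$E_k(I)=\min_{\pi\in\mathcal P_k}\int_I|w-\pi|^2dt .$$

**Theorem 4.2.** *Let $I_0$ be a compact interval and $w\in L^2(I_0;\mathbb R^m)$. Suppose that*
$$E_\nu(I)\le\Lambda_\nu(p)^2E_0(I)+\Gamma|I|\quad\text{for every interval }I\subset I_0. \tag{4.1}$$
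*Set $M^2=\alpha_0^{-1}\big(E_0(I_0)/|I_0|+p\Gamma/2\big)$. Then for all $\lambda>0$ and $2\le q<p$,*
$$|\{t\in I_0:|w(t)|>\lambda\}|\le(M/\lambda)^p|I_0|,\qquad \int_{I_0}|w|^q\le\frac{p}{p-q}M^q|I_0| .$$

*Proof.* Define $\Psi(I)=\sum_k\alpha_kE_k(I)+\frac\beta{1-\beta}\Gamma|I|$. It has two properties.

1. The ratio $\Psi(I)/|I|^\beta$ is nondecreasing under inclusion. To see this, apply Lemma 4.1 with $i_k=k$ to move the right endpoint, and its reflection to move the left endpoint.
2. For adjacent intervals, $\Psi(I\cup I')\ge\Psi(I)+\Psi(I')$. Indeed, each $E_k$ has this property and $\alpha_k>0$.

We claim that any finite family of nonoverlapping intervals $I_1,I_2,\ldots\subset I_0$ satisfies
$$\frac{\sum_{i\ge1}\Psi(I_i)}{\big(\sum_{i\ge1}|I_i|\big)^\beta}\le\frac{\Psi(I_0)}{|I_0|^\beta}.$$
For one interval this is property 1. For several, enlarge them continuously inside $I_0$, multiplying all lengths by a common factor, until two touch. Then merge those two. Neither operation decreases the left side, so the claim follows by induction on the number of intervals.

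We have $\Psi(I)\ge\alpha_0E_0(I)$ and $\Psi(I_0)\le\alpha_0M^2|I_0|$. Hence
$$\int_S|w|^2\le M^2|I_0|\,(|S|/|I_0|)^{1-2/p}$$
for finite unions $S$ of intervals, and by approximation for all measurable $S\subset I_0$. Taking $S=\{|w|>\lambda\}$ gives the first estimate. Integrating it gives the second. ∎

*Remark 4.3 (Relation to known results).* For $\nu=1$, $\Gamma=0$ and scalar $w\ge0$, condition (4.1) is the usual reverse Hölder inequality, and $p=1+1/\Lambda$ is the exponent of [6, 7]. The growing and merging of intervals is modeled on the ball construction of Sandier [14] and Jerrard [15]. The endpoint identity for $\varphi$ is a classical property of Müntz–Legendre polynomials [16].

## 5. Deviation under matched errors

In this section $c_1\ge0$ and $0<c_2<1$. Put
$$\kappa=\frac{2\sqrt{c_2}}{1+c_2},\qquad \nu=\min\{\mu,n-m\}.$$
For $m<n$, let $p^*\in(2,\infty)$ be the solution of $\Lambda_\nu(p^*)=\kappa$. We show that, for $q\ge2$, the quantity $\mathcal D_q(\mathcal R_B)$ is finite exactly when $q<p^*$.

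### 5.1. Comparison with competing trajectories

Fix $r=Bd\in\mathcal R_B$ and an optimal process $(x,u)$. The class is invariant under $d\mapsto d(\lambda x,\lambda u)/\lambda$, so we may assume $|x(0)|=1$. The effective input $v=u+d(x,u)$ satisfies $\dot x=Ax+Bv$ and
$$(1-c_2)|u|-c_1|x|\le|v|\le(1+c_2)|u|+c_1|x| . \tag{5.1}$$

Conversely, the plant can follow every solution $(\tilde x,\tilde v)$ of the nominal equation. The map $u\mapsto\tilde v-d(\tilde x,u)$ sends the ball of radius $(|\tilde v|+c_1|\tilde x|)/(1-c_2)$ into itself. It therefore has a fixed point $\tilde u$, which can be chosen measurably in time by Filippov's lemma.

Comparison with $\tilde v=K_0\tilde x$ bounds the optimal cost. Consequently,
$$\|u\|_{L^2}+\|v\|_{L^2}+\|x\|_{H^1}+\|x\|_{L^\infty}\le C,\qquad \sum_{i=0}^\infty|x(i)|^2\le C. \tag{5.2}$$
Tails of optimal processes are optimal. Thus, for $q\ge2$, a bound $\|\Delta u\|_{L^q(0,1)}\le M|x(0)|$ for all optimal processes implies $\mathcal D_q(\mathcal R_B)\le CM$.

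The Brunovský form [17] of the controllable part provides a matrix $F$ such that $N=A+BF$ satisfies $N^\mu B=0$. Put $w=v-Fx$. Then $\dot x=Nx+Bw$ and $|\Delta u|\le C(1+|w|)$, so it suffices to estimate $w$ on $[0,1]$.

**Lemma 5.1.** *Let $\kappa<\Lambda<1$ and $T_0\ge1$. Let $I=[t,t+\tau]$, and suppose that $\tilde w$ steers $\dot{\tilde x}=N\tilde x+B\tilde w$ from $x(t)$ to $x(t+\tau)$ in time $T\le T_0$. Then*
$$(1-\Lambda^2)E_0(I)\le\|\tilde w\|_{L^2}^2+C(\tau+T),$$
*where $C$ may depend on $\Lambda$ and $T_0$.*

*Proof.* We may assume $\|\tilde w\|_{L^2}^2\le E_0(I)$. Then $|\tilde x|\le C$ by (5.2). Replace the optimal arc on $I$ by the competitor, and shift the remaining arc in time. Optimality gives $\int_I|u|^2\le\int_0^T|\tilde u|^2+CT$.

By (5.1), $|w|\le(1+c_2)|u|+C$ and $(1-c_2)|\tilde u|\le|\tilde w|+C$. Since
$$\frac{(1-c_2)^2}{(1+c_2)^2}=1-\kappa^2>1-\Lambda^2,$$
Young's inequality yields the claim. ∎

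### 5.2. Deviation below the threshold

**Theorem 5.2.** *If $m<n$, then $\mathcal D_q(\mathcal R_B)<\infty$ for $2\le q<p^*$. If $m=n$, this holds for $2\le q\le\infty$.*

*Proof.* If $m<n$, fix $p\in(q,p^*)$ and let $\Lambda=\Lambda_\nu(p)>\kappa$ and $\beta=1-2/p$. If $m=n$, fix any $\Lambda\in(\kappa,1)$.

*Case 1: $\nu=\mu$.* The matrix $e^{Ns}B$ is a polynomial in $s$ of degree less than $\nu$. Hence the $L^2(I)$ projection of $w$ onto $\mathcal P_\nu$ joins the same endpoints as $w$. Its energy is $E_0(I)-E_\nu(I)$. Lemma 5.1 therefore gives (4.1), and Theorem 4.2 applies.

*Case 2: $\nu<\mu$.* Here we remove one moment condition by changing the duration of the competitor. Since $n\ge\dim\mathcal K_\mu\ge m+\mu-1$, the pair is controllable with indices $(\nu+1,1,\dots,1)$. Choose $F$ and state coordinates $X_0\in\mathbb R^m$, $X_1,\dots,X_\nu\in\mathbb R$ so that
$$\dot X_0=w,\qquad \dot X_1=\xi^\top X_0,\qquad \dot X_j=X_{j-1}\quad(2\le j\le\nu),$$
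with $\xi\ne0$. For $1\le j\le\nu$, let $a_j=\dot X_j$, and let $\mathbf e_j$ be the coordinate vector of $X_j$.

For $I=[t,t+\tau]$ with $\tau\le1$, rescale by
$$Y_j(s)=\frac{X_j(t+\tau s)-X_j(t)}{\tau^{j+1/2}},\qquad g(s)=\sqrt\tau\,w(t+\tau s),\qquad b=b(I)=\sum_{j=1}^\nu a_j(t)\tau^{1/2-j}\mathbf e_j .$$
Then
$$Y'=NY+b+Bg,\qquad Y(0)=0,\qquad \|g\|_{L^2(0,1)}^2=E_0(I).$$
The rescaling also preserves the energy of competitors.

*Step 1: a slow competitor.* To reach $Y(1)$ in time $L\ge1$, the input must supply the vector $Y(1)-\int_0^Le^{Ns}b\,ds$. Its norm is at most $C\sqrt{E_0(I)}+C_L|b|$. By controllability and the same scaling, a vector $y$ can be supplied in time $L$ with energy at most $C|y|^2/L$. Lemma 5.1 with a large fixed $L$ thus gives
$$E_0(I)\le C(|b(I)|^2+\tau). \tag{5.3}$$
If $m=n$, then $\nu=0$ and $b=0$, so $|w|\le C$ a.e. and the theorem follows. Assume from now on that $\nu\ge1$.

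Define the local time scale
$$\bar\tau(t)=\min\big\{1,\max_j|a_j(t)|^{1/j}\big\}.$$
By (5.2) and (5.3), $E_0(I)\le C\tau$ for $\bar\tau(t)\le\tau\le1$. In particular, $|w|\le C$ a.e. on $\{\bar\tau=0\}$. For $\tau\le\bar\tau(t)$, we have $E_0(I)\le C\bar\tau(t)$ and $|b|^2\ge\bar\tau(t)^2/\tau$. Hence
$$E_0(I)\le C\frac{\tau}{\bar\tau(t)}|b(I)|^2\qquad(\tau\le\bar\tau(t)). \tag{5.4}$$

*Step 2: a small change of duration.* Say that $I$ has *type* $(j,\varepsilon)$ if $b_j\neq0$ and
$$\sqrt{E_0(I)}+\sum_{i\ne j}|b_i|\le\varepsilon|b_j| .$$
For such an interval, let $\pi$ be the $L^2(0,1)$ projection of $g$ onto the span of the powers $s^i$, $i\in\{0,\dots,\nu\}\setminus\{j\}$. Then
$$\int_0^1e^{-Ns}B(g-\pi)\,ds=\lambda\mathbf e_j,\qquad |\lambda|\le C\sqrt{E_0(I)} .$$
Put $\delta=\lambda/b_j=O(\varepsilon)$. Start from $Y=0$ at time $-\delta$ and apply $\pi$ until time $1$. The endpoint differs from $Y(1)$ by
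$$e^N\Big(\int_{-\delta}^0e^{-Ns}(b+B\pi)\,ds-\delta b_j\mathbf e_j\Big)=O\big(\varepsilon\sqrt{E_0(I)}\big).$$
Correcting this difference on $[1/2,1]$ gives a competitor of energy at most $\|\pi\|_{L^2(0,1)}^2+C\varepsilon E_0(I)$. Apply Lemma 5.1 with a constant strictly between $\kappa$ and $\Lambda$. We obtain $\varepsilon_0>0$ such that every interval of type $(j,\varepsilon_0)$ satisfies
$$\|g-\pi\|_{L^2(0,1)}^2\le\Lambda^2E_0(I)+C\tau . \tag{5.5}$$

*Step 3: decay on intervals.* Fix $t$ with $\bar\tau=\bar\tau(t)>0$. Let $T_j$ be the set of $\tau\le\varepsilon_1\bar\tau$ for which $|b_i|\le\varepsilon_1|b_j|$ for all $i\ne j$. By (5.4), a small fixed $\varepsilon_1$ ensures that $I$ has type $(j,\varepsilon_0)$ whenever $\tau\in T_j$.

Each ratio $b_i/b_j$ is a constant multiple of $\tau^{j-i}$, so each $T_j$ is an interval. If $\tau\le\varepsilon_1\bar\tau$ lies in no $T_j$, then some $|b_i/b_j|$ with $i\neq j$ lies in $(\varepsilon_1,1]$. Thus the complement of $\bigcup_jT_j$ in $(0,\bar\tau]$ has $d\tau/\tau$-measure at most $C$.

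Let $H(\tau)=\tau^{-\beta}(E_0([t,t+\tau])+\tau)$ and $\tau\le\tau'$. If both points lie in one $T_j$, then Lemma 4.1 and (5.5) give $H(\tau)\le CH(\tau')$. Across the gaps, use $H(\tau)\le(\tau'/\tau)^\beta H(\tau')$. Chaining these estimates gives $H(\tau)\le CH(\bar\tau)$, and so
$$E_0([t,t+\tau])\le C\bar\tau(t)^{1-\beta}\tau^\beta\qquad(\tau\le\bar\tau(t)). \tag{5.6}$$

*Step 4: regular intervals.* If $I'\subset I$ starts at $t+\tau s$ and has length $\theta\tau$, variation of constants gives
$$b_j(I')=\theta^{1/2-j}\Big((e^{Ns}b)_j+O\big(\sqrt{E_0(I)}\big)\Big). \tag{5.7}$$
Since $N\mathbf e_\nu=0$, there is $\varepsilon_2>0$ such that all subintervals of an interval of type $(\nu,\varepsilon_2)$ have type $(\nu,\varepsilon_0)$. Call intervals of type $(\nu,\varepsilon_2)$ *regular*. For $j=\nu$, inequality (5.5) is (4.1). Theorem 4.2 therefore gives
$$\int_I|w|^q\le C|I|\big(1+E_0(I)/|I|\big)^{q/2}\quad\text{for regular }I. \tag{5.8}$$

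We claim that there is $C_0\ge1$ with the following property. For every integer $L\ge2$ there is $\delta_L>0$ such that, if $b(I)\ne0$ and $E_0(I)\le\delta_L|b(I)|^2$, then at most $C_0$ of the $L$ equal parts of $I$ are irregular.

Indeed, $\varphi(s)=(e^{Ns}b)_\nu$ is a nonzero polynomial of degree less than $\nu$, and $\varphi^{(i)}(s)=(e^{Ns}b)_{\nu-i}$ for $i<\nu$. Let $R_0\ge1$, and let $s\in[0,1]$ be at distance at least $R_0/L$ from all complex zeros of $\varphi$. Then
$$|\varphi^{(i)}(s)|\le C(L/R_0)^i|\varphi(s)|,\qquad\text{and hence}\qquad |b|\le CL^{\nu-1}|\varphi(s)| .$$
Choose $R_0$ large, independently of $L$, and then choose $\delta_L$ small. By (5.7) with $\theta=1/L$, a part starting at such an $s$ is regular. At most $\nu(2R_0+1)$ starting points are excluded, which proves the claim.

*Step 5: summation.* Fix $L$ with $L^{1-q/p}\ge2C_0$. For $t$ with $\bar\tau=\bar\tau(t)>0$, let $I_t=[t,t+\eta\bar\tau]$. We have $|a_j(t)|\le C\bar\tau^j$ and $E_0(I_t)\le C\bar\tau$. Integrating $\dot a_1=\xi^\top w$ and $\dot a_j=a_{j-1}$ gives
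$$|a_j(t')-a_j(t)|\le C\sqrt\eta\,\bar\tau^j\qquad(t'\in I_t).$$
For a small fixed $\eta$, it follows that $\bar\tau/2\le\bar\tau(t')\le2\bar\tau$ on $I_t$. By (5.4), we may also arrange that the claim of Step 4 applies to every subinterval of $I_t$.

Divide $I_t$ into $L$ equal parts, and keep dividing the irregular parts. Generation $k$ contains at most $C_0^k$ irregular and $LC_0^{k-1}$ regular intervals. Since $C_0<L$, the regular intervals cover $I_t$ up to a null set. By (5.6) and (5.8), each regular interval $I$ of generation $k$ satisfies
$$\int_I|w|^q\le C|I|(\bar\tau/|I|)^{q/p}\le C\bar\tau L^{-k(1-q/p)} .$$
Summing over all generations gives $\int_{I_t}|w|^q\le C|I_t|$.

On a compact subset of $[0,1]\cap\{\bar\tau>0\}$, the continuous function $\bar\tau$ has a positive minimum. Such a set can therefore be covered, from left to right, by finitely many nonoverlapping intervals $I_t\subset[0,2]$. Together with the bound on $\{\bar\tau=0\}$, this yields $\int_0^1|w|^q\le C$. ∎

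### 5.3. Deviation at the threshold

For the converse, we make the actuator strong near one curve and weak elsewhere. The idea of a cheap channel along a power curve comes from the counterexamples to Lipschitz regularity in [11]. Here the channel must be time-invariant, and it must beat competitors of every duration at the critical exponent.

**Theorem 5.3.** *Let $m<n$. There are $x_0\ne0$ and smooth functions $\theta_k:\mathbb R^n\to[-c_2,c_2]$ such that the plants with $r=\theta_k(x)Bu$ have optimal processes from $x_0$, and every choice of these processes satisfies $\|\Delta u_k\|_{L^{p^*}(0,1)}\to\infty$. Hence $\mathcal D_q(\mathcal R_B)=\infty$ for all $q\ge p^*$.*

*Proof.* Put $\gamma=1/p^*$ and $\beta=1-2\gamma$.

*Step 1: reformulation.* For $\phi:\mathbb R^n\to[0,1]$, define $\theta$ by
$$1+\theta=(1-c_2)(1-\kappa^2\phi)^{-1/2}.$$
Then $|\theta|\le c_2$. With $v=(1+\theta)u$,
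$$2(1-c_2)^2J=\int_0^\infty\Big((1-c_2)^2x^\top Qx+(1-\kappa^2\phi(x))|v|^2\Big)dt . \tag{5.9}$$
Let $P$ be the Riccati solution for the state weight $(1-c_2)^2Q$. Put $K=-B^\top P$ and $G=A+BK$, so that $G^\top P+PG\prec0$. In terms of $g=v-Kx\in L^2(0,\infty)$, expression (5.9) equals $x_0^\top Px_0+\mathcal F_\phi(g)$, where
$$\mathcal F_\phi(g)=\int_0^\infty\big(|g|^2-\kappa^2\phi(x)|Kx+g|^2\big)dt,\qquad \dot x=Gx+Bg,\quad x(0)=x_0 .$$

*Step 2: the initial state.* The spaces $\mathcal K_j$ are invariant under feedback, and $\nu\le\mu$. So there is $f\in\mathbb R^n$ such that $f^\top G^iB=0$ for $0\le i\le\nu-2$ and $\xi^\top=f^\top G^{\nu-1}B$ is a unit vector. The space
$$Z=\{a:f^\top G^ia=0\text{ for }0\le i\le\nu-2\}$$
contains $\mathrm{Col}(B)$, and $\dim Z\ge n-\nu+1>m$.

For $y=G^{-1}B\xi$ we have $\xi^\top Ky=-(Gy)^\top Py>0$. We can therefore choose $a\in Z\setminus\mathrm{Col}(B)$ near $B\xi$ so that $x_0=G^{-1}a$ satisfies $\xi^\top Kx_0=2\alpha>0$. Choose $h$ with $h^\top B=0$ and $h^\top a=1$. For $0\le j<\nu$, the rows $f_j^\top=f^\top G^{\nu-1-j}$ satisfy
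$$f_j^\top e^{Gt}B=\frac{t^j}{j!}\xi^\top+O(|t|^{j+1}),\qquad f_j^\top e^{Gt}a=O(|t|^j). \tag{5.10}$$

*Step 3: the channel.* For $0<\eta\le1$, let $\bar x$ be the trajectory from $x_0$ driven by $\bar g(t)=\eta t^{-\gamma}\xi$. Put
$$\mathcal C=\bar x([0,s_0]),\qquad \sigma=\sigma(s)=\|\bar g\|_{L^2(0,s)}=\eta\sqrt{s^\beta/\beta}.$$
Choose $s_0$ small, independently of $\eta$, so that $\sigma\le1$, $\xi^\top K\bar x\ge\alpha$ and $h^\top G\bar x\le2$ on $[0,s_0]$. Then $|K\bar x+\bar g|\ge\alpha+\eta t^{-\gamma}$. For $\phi=1_{\mathcal C}$, following the channel to $\bar x(s)$ thus contributes at most
$$(1-\kappa^2)\sigma^2-2\kappa^2\alpha\sqrt{\beta s}\,\sigma \tag{5.11}$$
to $\mathcal F_\phi$.

We claim that, for small $s_0$, every $g$ steering $x_0$ to $\bar x(s)$, $0<s\le s_0$, in any time $T$ satisfies
$$\int_0^T|g|^2\ge(1-\kappa^2-C\sqrt s)\,\sigma^2, \tag{5.12}$$
with $C$ independent of $\eta$.

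We may assume $\|g\|_{L^2}\le\sigma$. Since $G$ is Hurwitz, $|e^{GT}x_0-\bar x(s)|\le C\sigma$. The function $x^\top Px$ decreases strictly along $e^{Gt}x_0$, so $T\to0$ uniformly as $s\to0$. With $\delta=T-s$, equality of the endpoints reads
$$\int_0^\delta e^{Gt}a\,dt=\int_0^se^{-Gt}B\bar g\,dt-\int_0^Te^{G(\delta-t)}Bg\,dt .$$
Multiplying by $h^\top$ gives $|\delta|\le C(s+T)^{3/2}\sigma$. Hence $T\le2s$ and $\delta=O(s^{3/2}\sigma)$. Multiplying by $f_j^\top$ and using (5.10) then gives
$$\int_0^Tt^j\xi^\top g\,dt=\int_0^st^j\eta t^{-\gamma}dt+O(s^{j+1}\sigma),\qquad 0\le j<\nu. \tag{5.13}$$

By the Müntz distance formula [16, §4.2], the relative $L^2(0,1)$ distance from $t^{-\gamma}$ to the polynomials of degree less than $\nu$ is
$$\prod_{k=0}^{\nu-1}\frac{k+\gamma}{k+1-\gamma}=\Lambda_\nu(p^*)=\kappa .$$
The projection of $\eta t^{-\gamma}$ onto those polynomials in $L^2(0,s)$ is therefore $\pi_s(t)=\sigma s^{-1/2}\pi(t/s)$, where $\pi$ is a fixed polynomial with $\int_0^1\pi^2=1-\kappa^2$. By (5.13) and $\delta/s=O(\sqrt s)$, both $\int_0^T\pi_s\xi^\top g$ and $\int_0^T\pi_s^2$ equal $(1-\kappa^2+O(\sqrt s))\sigma^2$. The Cauchy–Schwarz inequality proves (5.12).

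Decrease $s_0$ so that, for all $\eta\le1$ and $0<s\le s_0$, the right side of (5.12) exceeds both (5.11) and $(1-\kappa^2)\sigma^2/2$. This is possible because $\sigma\to0$ uniformly. Then fix $\eta$ so small that (5.11) is negative at $s=s_0$. Following the channel and afterwards using $g=0$ shows that $\inf\mathcal F_{1_{\mathcal C}}<0$.

*Step 4: minimizers for the channel.* Let $g$ minimize $\mathcal F_{1_{\mathcal C}}$, with trajectory $x$. Since the minimum is negative,
$$T_*=\inf\{t>0:x(t)\in\mathcal C\}<\infty.$$
Suppose that $T_*>0$, and write $x(T_*)=\bar x(s)$. The initial arc contributes $\int_0^{T_*}|g|^2$. If $s>0$, replacing this arc by the channel lowers the cost, by (5.11) and (5.12). If $s=0$, the arc is a loop with positive energy and can be deleted. Both contradict minimality, so $T_*=0$.

There are thus times $T_i\downarrow0$ with $x(T_i)=\bar x(s_i)$. For small times $h^\top\dot x\ge1/2$, while $h^\top\dot{\bar x}\le2$. Hence $s_i\ge T_i/4$, and (5.12) gives $\int_0^{T_i}|g|^2\ge T_i^\beta/C$. By Hölder's inequality, a function in $L^{p^*}(0,1)$ satisfies $\int_0^T|g|^2=o(T^\beta)$. Therefore $g\notin L^{p^*}(0,1)$.

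*Step 5: smooth plants.* Choose smooth functions $\phi_k:\mathbb R^n\to[0,1]$ decreasing pointwise to $1_{\mathcal C}$, and let $\theta_k$ be the associated gain errors. Weak $L^2$ convergence of inputs implies pointwise convergence of states. By (5.9), the functionals $\mathcal F_{\phi_k}$ are therefore weakly lower semicontinuous, and they are uniformly coercive. So they have minimizers $g_k$, bounded in $L^2$.

Suppose that $\Delta u_k$ is bounded in $L^{p^*}(0,1)$ along a subsequence. Then so is $g_k$. A further subsequence converges weakly in $L^2$ to some $g$ with $g\in L^{p^*}(0,1)$. For every $j$ and every $\tilde g\in L^2$,
$$\mathcal F_{\phi_j}(g)\le\liminf_k\mathcal F_{\phi_j}(g_k)\le\liminf_k\mathcal F_{\phi_k}(g_k)\le\mathcal F_{1_{\mathcal C}}(\tilde g).$$
Letting $j\to\infty$ shows that $g$ minimizes $\mathcal F_{1_{\mathcal C}}$. This contradicts Step 4. ∎

The plants in Theorem 5.3 are smooth and control-affine, but we do not claim that their value functions are differentiable. The theorem also shows that the exponent in Theorem 4.2 is optimal for every $\nu$. A larger exponent would, through Case 1 of Theorem 5.2, give a uniform bound beyond $p^*$ for a pair with $\nu=\mu$ and a suitable $c_2$.

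### 5.4. Deviation for small mismatch

The preceding results decide whether $\mathcal D_p$ is finite. We now show that it keeps the order $\sqrt c$ of the energy estimate.

**Theorem 5.4.** *There is $C$, depending only on $A,B,Q$, such that with $c=c_1+c_2$,*
$$\mathcal D_p(\mathcal R_B)\le Cp\sqrt c\qquad\text{whenever}\qquad 2\le p\le\frac1{C\sqrt c}.$$

*Proof.* We may assume $c\le1/2$, so that the constants in (5.2) do not depend on $c$. Put $g=v-K_0x$. Then
$$|u-v|\le Cc(|x|+|g|),\qquad |l(x,u)-l(x,v)|\le Cc(|x|^2+|g|^2).$$
By (2.2) and optimality, any competitor with the same endpoints on an interval $I$ satisfies
$$\int_I|g|^2\le\int_I|\tilde g|^2+Cc\int_I\big(|x|^2+|g|^2+|\tilde x|^2+|\tilde g|^2\big). \tag{5.14}$$
Taking $I=[0,\infty)$ and $\tilde g=0$ gives $\|g\|_{L^2}^2\le Cc$.

For $I\subset[0,1]$, let $\pi$ be the projection of $g$ onto $\mathcal P_\mu$, and let $E_k(I)$ now refer to $g$. Solve $\dot z=Nz+B(g-\pi)$ with $z=0$ at the left endpoint. Then $z=0$ at the right endpoint, and $\|z\|_{L^2(I)}\le C|I|\sqrt{E_0(I)}$. The competitor $\tilde x=x-z$ has $\tilde g=\pi+(K_0-F)z$. Since $E_0(I)\le Cc$, inequality (5.14) yields
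$$E_\mu(I)\le C(c+|I|)E_0(I)+Cc|I|\le Cc\,E_0(I)+Cc|I| .$$

Apply Theorem 4.2 with order $\mu$ and exponent $2p$. Here $\frac1{2p}\le\rho_0\le\frac13$ and $\rho_k\ge\frac k{k+1}$, so
$$\Lambda_\mu(2p)\ge\frac1{2p\mu},\qquad \alpha_0\ge\frac1{3p\mu^2}.$$
Condition (4.1) thus holds in the stated range of $p$, and $M^2\le Cp^2c$. Hence $\|g\|_{L^p(0,1)}\le Cp\sqrt c$. The bound $|\Delta u|\le C(|g|+c)$ and the reduction following (5.2) complete the argument. ∎

## 6. Exemplification through single-input plants

A controllable single-input model of order $n\ge2$ has $\nu=n-1$. For every such model of order two, including the double integrator, the threshold is
$$p^*=\frac{(1+\sqrt{c_2})^2}{2\sqrt{c_2}} .$$
Solving $\Lambda_{n-1}(p^*)=\kappa$ gives the following rounded values.

| Gain error $c_2$ | $n=2$ | $n=3$ | $n=4$ |
|---|---|---|---|
| $0.01$ | $6.05$ | $4.48$ | $3.97$ |
| $0.05$ | $3.35$ | $2.91$ | $2.75$ |
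| $0.20$ | $2.34$ | $2.25$ | $2.21$ |

Thus a state-dependent gain error of one percent already rules out a uniform $L^4$ bound for a fourth-order plant.

In general, $p^*$ does not depend on $Q$ or $c_1$, and $p^*\sim1/(2\nu\sqrt{c_2})$ as $c_2\to0$. The range of $p$ in Theorem 5.4 therefore has the correct order when $m<n$ and $c_1=O(c_2)$.

The formula for $\nu$ also shows that a decoupled state can matter. For $\dot x=u$, the deviation is uniformly bounded in $L^\infty$. After appending the stable mode $\dot z=-z$, we have $\nu=1$ and a finite threshold, because the error can use $z$ as a clock.

## 7. Conclusions

For an underactuated LQR model, the integrability of the controller deviation depends on where the error acts. Unmatched drift errors of any positive size allow no uniform $L^p$ bound with $p>2$. Matched errors with $0<c_2<1$ allow one exactly below an explicit exponent, which is determined by $c_2$ and $\min\{\mu,n-m\}$.

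Two questions remain open. One is the corresponding threshold for general nonlinear nominal models. The other is whether the matched threshold changes when only plants with classical value functions are admitted.

## References

[1] Y. Lin, Z. Duan, T. Li, N. Bai, and Z. Sun, *Characterizing robustness in nonlinear optimal control: From stability to optimality*, arXiv:2607.07570, 2026.

[2] C. Kenney and G. Hewer, *The sensitivity of the algebraic and differential Riccati equations*, SIAM J. Control Optim., 28 (1990).

[3] A. L. Dontchev and W. W. Hager, *Lipschitzian stability in nonlinear control and optimization*, SIAM J. Control Optim., 31 (1993).

[4] M. Giaquinta and E. Giusti, *Quasi-minima*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 1 (1984).

[5] F. W. Gehring, *The $L^p$-integrability of the partial derivatives of a quasiconformal mapping*, Acta Math., 130 (1973).

[6] L. D'Apuzzo and C. Sbordone, *Reverse Hölder inequalities: A sharp result*, Rend. Mat. Appl. (7), 10 (1990).

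[7] A. A. Korenovskii, *The exact continuation of a reverse Hölder inequality and Muckenhoupt's conditions*, Math. Notes, 52 (1992).

[8] M. Dindoš and T. Wall, *The sharp $A_p$ constant for weights in a reverse-Hölder class*, Rev. Mat. Iberoam., 25 (2009).

[9] O. Martio and C. Sbordone, *Quasiminimizers in one dimension: Integrability of the derivative, inverse function and obstacle problems*, Ann. Mat. Pura Appl., 186 (2007).

[10] P. Cardaliaguet, *A note on the regularity of solutions of Hamilton–Jacobi equations with superlinear growth in the gradient variable*, arXiv:0802.3153, 2008.

[11] P. Cannarsa and P. Cardaliaguet, *Hölder estimates in space-time for viscosity solutions of Hamilton–Jacobi equations*, Comm. Pure Appl. Math., 63 (2010).

[12] M. Griffin-Pickering and A. R. Mészáros, *Hölder continuity for non-coercive Hamilton–Jacobi equations associated to linear control systems*, arXiv:2605.05490, 2026.

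[13] M. Corless and G. Leitmann, *Continuous state feedback guaranteeing uniform ultimate boundedness for uncertain dynamic systems*, IEEE Trans. Automat. Control, 26 (1981).

[14] E. Sandier, *Lower bounds for the energy of unit vector fields and applications*, J. Funct. Anal., 152 (1998).

[15] R. L. Jerrard, *Lower bounds for generalized Ginzburg–Landau functionals*, SIAM J. Math. Anal., 30 (1999).

[16] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995.

[17] P. Brunovský, *A classification of linear controllable systems*, Kybernetika, 6 (1970).
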